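\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,booktabs,enumitem}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vy}{\bm{y}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Under Diminishing Returns, Optimal Computational Arbitrage\\
Is Almost as Cheap to Find as the Best Single Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

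\begin{abstract}
A computational arbitrageur buys inference from several AI models and resells the solutions. \citet{okati} showed that, under diminishing returns, the best budget allocation is easy to compute from the models' query-level performance curves. Information about those curves must itself be bought, and we determine its worst-case price up to logarithmic factors. We work in their model: solutions are verifiable, spending is metered continuously, and runs are independent given the query. With $N$ models, diminishing returns and a per-query budget $C$, a polynomial-time learner spends $\widetilde O(NC/\eps^2)$ and finds an allocation whose expected solve rate is within $\eps$ of optimal. Finding the best single model already costs $\Omega(NC/\eps^2)$. The analogous bounds hold for profit, against all adaptive strategies that interleave one run per model and choose when to give up. In contrast, calibration with calls fixed in advance costs $\Omega(N^2C)$ at constant accuracy. Without diminishing returns, even adaptive calibration has nearly quadratic cost at small constant accuracy. Finally, under diminishing returns, an arbitrageur who serves $T$ unit-value queries with no prior data has minimax regret $\widetilde\Theta(N^{1/3}T^{2/3})$, for large $N$ and $N\le T\le N^4$.
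\end{abstract}

\section{Introduction}

A portfolio of AI models can solve more problems per dollar than any one of its members. An intermediary who assembles such a portfolio and resells its output engages in \emph{computational arbitrage} \citep{olmedo}. \citet{okati} identify three obstacles to doing this in a large market: dividing the budget, ordering the calls, and paying for the data on which both decisions rest. They remove the first by showing that diminishing returns make the allocation problem concave. For the second they prove NP-hardness and propose a greedy rule. For the third they propose an empirical Bayes estimator and evaluate it experimentally.

The third obstacle determines whether entering the market is worthwhile, and there is reason to expect it to be severe. The value of a model depends on which queries the rest of the portfolio misses, so scores of individual models do not suffice. Evaluating all portfolios of $N$ models by uniform convergence takes on the order of $N$ queries, each sent to all $N$ models. The bill then grows quadratically with the size of the market.

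We show that under diminishing returns a nearly linear bill suffices. Up to logarithmic factors, the best portfolio costs no more to find than the best single model, and the same is true of the best way to deploy it. Our learner never estimates the model--query matrix. It tries its current portfolio on a fresh query and, if the portfolio fails, buys a few more runs of about the same size. These runs say how every model's budget should change.

We assume throughout a perfect verifier, continuously metered spending, and runs that are independent given the query. Guarantees are additive and hold in expectation. Our contributions are as follows.
\begin{itemize}[itemsep=4pt,topsep=2pt]
\item \textbf{The price of the optimal allocation.} Under diminishing returns, a polynomial-time learner finds an $\eps$-optimal allocation of a budget $C$ for $\widetilde O(NC/\eps^2)$ dollars (Theorem~\ref{thm:alloc}). It needs no prior, no smoothness of the curves and no restriction on the query distribution.

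\item \textbf{The price of optimal deployment.} Suppose a solution is worth $V$. Under the same condition, $\widetilde O(NV/\eps^2)$ dollars and polynomial time suffice to come within $\eps V$ of the most profitable adaptive strategy with one resumable run per model (Theorem~\ref{thm:deploy}). This benchmark includes every allocation deployed in every order. Both prices are optimal up to logarithmic factors (Theorem~\ref{thm:lower}).

\item \textbf{Two quadratic barriers.} If the calibration calls are fixed in advance, finding an allocation to constant accuracy costs $\Omega(N^2C)$, whatever the estimator (Theorem~\ref{thm:fixed}). Without diminishing returns, for every $\delta>0$ some constant accuracy costs $\Omega(N^{2-\delta}C)$ even with adaptive calls (Theorem~\ref{thm:parity}).

\item \textbf{The price of entering the market.} Under diminishing returns, the minimax profit lost over $T$ queries by an arbitrageur with no prior data is $\widetilde\Theta(VN^{1/3}T^{2/3})$, for large $N$ and $N\le T\le N^4$ (Theorem~\ref{thm:regret}). Calibrating first and then deploying attains this rate.
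\end{itemize}

\section{Identifying the optimal allocation}\label{sec:alloc}

A \emph{market} consists of $N$ models and a distribution $D$ of queries. A \emph{run} of model $i$ on query $x$ has a random solving cost $\tau\in(0,\infty]$, with
\[
\Pr[\tau\le c\mid x]=u_i(x;c)=1-e^{-\alpha_i(x;c)}.
\]
A run with cap $b$ costs $\min(\tau,b)$. If $\tau\le b$ it succeeds and reveals $\tau$, and otherwise it fails. Given $x$, all runs are independent, including repeated runs of one model. This is the cost accounting of \citet[Section~3]{okati}. An \emph{allocation} $\vc\in\R_{\ge0}^N$ gives model $i$ one run with cap $c_i$. Its failure rate and solve rate are
\[
S(\vc)=\E_{x\sim D}\Bigl[e^{-\sum_i\alpha_i(x;c_i)}\Bigr],\qquad U(\vc)=1-S(\vc).
\]
Let $U^\star$ be the best solve rate subject to $\|\vc\|_1\le C$. We use the diminishing-returns condition of \citet{okati}, with its regularity requirements made explicit.

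\begin{assumption}\label{ass:dr}
For all $i$ and $x$, the function $\alpha_i(x;\cdot)$ is finite, continuous, non-decreasing and concave on $\R_{\ge0}$, and $\alpha_i(x;0)=0$.
\end{assumption}

Under this assumption $S$ is convex, as \citet{okati} observe. We call a market \emph{memoryless} if every $\alpha_i(x;\cdot)$ is linear. Repeated sampling with divisible attempts is memoryless.\footnote{If only whole attempts are sold, at price $q_i$ and with success probability $p_i(x)$, one can issue them at Poisson rate $1/q_i$ per nominal dollar. This gives a memoryless market with slopes $p_i(x)/q_i$, in which nominal and actual spending agree in expectation. Our upper bounds then compare with the best plan of this randomized kind.}

A \emph{learner} knows neither $D$ nor the curves. It draws independent queries, which carry no observable features, and buys any runs on them. Its \emph{calibration cost} is its expected total spending.

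The direct approach runs every model with cap $C$ on $O(N/\eps^2)$ queries and maximizes the empirical solve rate. Orthants in $\R^N$ have VC dimension $N$, so this achieves accuracy $\eps$ at cost $O(N^2C/\eps^2)$, for arbitrary curves. Our main result removes a factor of $N$, up to logarithms.\footnote{Proofs are collected in Appendix~\ref{app:proofs}.}

\begin{restatable}{theorem}{thmAlloc}\label{thm:alloc}
For every $\eps\in(0,1/2]$ there is a learner, running in time polynomial in $N$ and $1/\eps$, with the following guarantee. In every market satisfying Assumption~\ref{ass:dr}, it outputs $\hat\vc$ with $\|\hat\vc\|_1\le C$ and $\E\,U(\hat\vc)\ge U^\star-\eps$, at calibration cost
\[
O\bigl(NC\,\eps^{-2}\log^4(N/\eps)\bigr).
\]
\end{restatable}

We prove a stronger statement, which learns many nested allocations at once. A \emph{chain} of length $M$ and budget $B$ is a sequence $0\le\vc^1\le\dots\le\vc^M$ with $\|\vc^m\|_1\le mB/M$. Write $\Phi(\vc)=\frac1M\sum_mS(\vc^m)$, and let $\Phi^\star$ be its minimum over chains. Theorem~\ref{thm:alloc} is the case $M=1$ of the following.

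\begin{restatable}{proposition}{propChain}\label{prop:chain}
Under Assumption~\ref{ass:dr}, for $\eps\in(0,1/2]$, a chain $\hat\vc$ with $\E\,\Phi(\hat\vc)\le\Phi^\star+\eps$ can be learned in time polynomial in $NM/\eps$. The learner handles $O(N\eps^{-2}\log^3(NM/\eps))$ queries, one at a time, and spends $O(B\log(NM/\eps))$ on each in expectation.
\end{restatable}

The difficulty is that a partial derivative of $S$ is a probability density at a point. The curves may have kinks and arbitrarily large slopes, so a finite difference fine enough for accuracy $\eps$ can have variance of order $1/\eps$. Three ideas avoid this loss.

\paragraph{Records measure log-failure reduction.}
Repeat a model on a query until a run fails, and call a successful run a \emph{record} if it cost more than all earlier runs. The number $R_i(y)$ of records of cost at most $y$ is Poisson with mean $\alpha_i(x;y)$, for every $y$ up to the cap. Collecting records takes many runs on easy queries. We collect them only after the portfolio has failed, and the two effects nearly cancel.

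\paragraph{Secants replace derivatives.}
If model $i$ currently has budget $c$, we observe its curve only up to $c'=(1+h)c$, and continue it by a secant:
\begin{equation}\label{eq:ext}
\Ext_cf(y)=
\begin{cases}
f(y), & y\le c',\\[2pt]
f(c')+\dfrac{f(c')-f(c)}{hc}\,(y-c'), & y>c'.
\end{cases}
\end{equation}
For concave $f$, the extension lies between $f$ and its tangent at $c$. That is all the analysis needs, so the window $h$ can be inverse logarithmic without causing bias.

\paragraph{Each model pays only for its own noise.}
The extension is not linear in $y$. We therefore keep a distribution over budgets for each model, and spend its mean. An entropy regularizer controls the observed part of the curve, and a logarithmic barrier on the mean controls the extrapolated part. The total noise is then governed by the total number of records, whose second moment is at most $10$ for every $N$.

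To state the algorithm, rescale so that $B=1$, let $1/\eps\ge2$ be an integer, and set
\[
G=\frac{NM}{\eps},\quad \Lambda=100\ln G,\quad h=\frac1\Lambda,\quad
\eta=\frac{\eps}{30\Lambda^2},\quad n=\Bigl\lceil\frac{2N\ln G}{\eta\eps}\Bigr\rceil.
\]
Let $p=(p_{i,m})$ be a family of distributions on the grid $\{1/G,2/G,\dots,1\}$, and let $c_i^m(p)$ be the mean of $p_{i,m}$. Let $\mathcal P$ be the polytope of families whose means $\vc(p)$ form a chain. Define
\[
\ip gp=\frac1M\sum_{i,m,y}g_{i,m}(y)\,p_{i,m}(y),\qquad
\Psi(p)=\frac1M\sum_{i,m}\Bigl[\sum_yp_{i,m}(y)\ln p_{i,m}(y)-\ln c_i^m(p)\Bigr].
\]

\begin{algorithm}[H]
\caption{Calibration from records}\label{alg:main}
\small
\begin{algorithmic}[1]
\For{$t=1,\dots,n$}
\State $p_t\gets\arg\max_{p\in\mathcal P}\ \eta\sum_{s<t}\ip{\hat g_s}{p}-\Psi(p)$; \quad $\vc\gets\vc(p_t)$; \quad $\vc^0\gets0$
\State Draw a query and run each model $i$ once with cap $c_i^M$
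\State $m^\ast\gets$ the largest $m\ge0$ such that these runs have $\tau_i>c_i^m$ for all $i$
\For{$i=1,\dots,N$}
\State Buy fresh runs of $i$ with cap $b_i=(1+h)c_i^{m^\ast}$ until one fails, at most $e^\Lambda$ times
\State $R_i(\cdot)\gets$ the record counts of these fresh runs
\EndFor
\If{some model had no failing fresh run, or $\sum_iR_i(b_i)>\Lambda$}
\State $\hat g_t\gets0$ \Comment{discard the round}
\Else
\State $(\hat g_t)_{i,m}\gets\one\{m\le m^\ast\}\,\Ext_{c_i^m}R_i$ for all $i,m$
\EndIf
\EndFor
\State \Return $\frac1n\sum_t\vc(p_t)$
\end{algorithmic}
\end{algorithm}

\section{Identifying the optimal deployment}\label{sec:deploy}

An arbitrageur stops paying at the first success, so its profit depends on when each dollar is spent. We now optimize budgets, order and stopping together.

Let a solution be worth $V$. A \emph{strategy} has one run per model, which it may pause and resume, and it may give up at any time. Before the first success it observes only failure. A deterministic strategy is therefore a continuous non-decreasing path $\vc(t)$ with $\|\vc(t)\|_1=t$, followed up to some $\bar t\le\infty$. Its expected profit is $P=V-L$, where
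\[
L=\int_0^{\bar t}S(\vc(t))\dd t+V\,S(\vc(\bar t))
\]
is the expected spending plus the value lost on unsolved queries. Randomized strategies are mixtures of paths. Let $P^\star$ be the supremum of $P$. In a memoryless market restarts add nothing, so $P^\star$ is optimal also among policies with any number of runs.

\begin{restatable}{theorem}{thmDeploy}\label{thm:deploy}
For every $\eps\in(0,1/2]$ there is a learner, running in time polynomial in $N$ and $1/\eps$, with the following guarantee. In every market satisfying Assumption~\ref{ass:dr}, it outputs a strategy with expected profit at least $P^\star-\eps V$, at calibration cost
\[
O\bigl(NV\eps^{-2}\log^7(N/\eps)\bigr).
\]
\end{restatable}

The proof treats giving up as one more model, which ends every query at rate $1/V$. Running it to completion costs $V$ on average, exactly the value forgone. The stopping time then disappears, and $L$ becomes the integral of a convex function along a path. Proposition~\ref{prop:chain} minimizes that integral.

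\paragraph{Interleaving avoids the hardness of ordering.}
The NP-hardness result of \citet{okati} concerns permutations, in which each model uses up its budget before the next one starts. Theorem~\ref{thm:deploy} does not compute the best permutation. It computes an interleaved strategy whose profit is at least that of every allocation under every permutation, less $\eps V$.

\section{Limits on reducing the cost of arbitrage}\label{sec:limits}

The lower bounds in this section allow unlimited computation. The first adapts the standard argument for best-arm identification \citep{mannor}. Its markets have a single kind of query, and one model alone is optimal.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
Let $N\ge16$ and $\eps\le1/10$. A learner that attains expected solve rate $U^\star-\eps$ in every memoryless market has calibration cost $\Omega(NC/\eps^2)$ in one of them. For expected profit $P^\star-\eps V$, the corresponding bound is $\Omega(NV/\eps^2)$.
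\end{restatable}

The best single model can be found for $\widetilde O(NC/\eps^2)$ by evaluating each model separately. In the worst case, then, learning how the models complement one another adds only logarithmic factors.

This conclusion needs adaptivity. A \emph{fixed design} is a possibly random list of runs, each given by a query index, a model and a cap, chosen before any outcome is seen.

\begin{restatable}{theorem}{thmFixed}\label{thm:fixed}
For large $N$, a learner that uses a fixed design and attains expected solve rate $U^\star-1/20$ in every memoryless market has calibration cost $\Omega(N^2C)$ in one of them.
\end{restatable}

\paragraph{A better estimator cannot repair a fixed benchmark.}
Recording a set number of attempts for each model--query pair is a fixed design. Theorem~\ref{thm:fixed} applies to every way of processing such data, including empirical Bayes. To choose specialists, one must learn where the best generalist fails. A fixed design does not know which generalist that is, so it buys this information for all of them.

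The conclusion also needs diminishing returns. Call a model \emph{indivisible} if it has a price $q_i$ and $u_i(x;c)=X_i(x)\one\{c\ge q_i\}$ with $X_i(x)\in\{0,1\}$.

\begin{restatable}{theorem}{thmParity}\label{thm:parity}
For every $\delta\in(0,1)$ there is $\eps>0$ such that the following holds for large $N$. A learner that attains expected solve rate $U^\star-\eps$ in every market of indivisible models with known prices has calibration cost $\Omega(N^{2-\delta}C)$ in one of them.
\end{restatable}

\paragraph{Diminishing returns save money as well as computation.}
The direct approach of Section~\ref{sec:alloc} is a fixed design and works for arbitrary curves. So the exponent of $N$ in Theorems~\ref{thm:fixed} and~\ref{thm:parity} cannot exceed $2$. The condition that makes arbitrage computationally tractable also lowers this exponent to $1$, provided calibration is adaptive.

\section{Arbitrage without prior data}\label{sec:online}

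An arbitrageur might hope to learn from its customers' queries at little loss. Suppose $T$ independent queries arrive one at a time. On each, the arbitrageur may buy any runs, even after a success, and earns $V$ if at least one succeeds. It then closes that query for good. Its \emph{regret} is $TP^\star$ minus its expected total profit. Choosing among $N$ fixed plans with bounded profit is a bandit problem, with regret of order $V\sqrt{NT}$. Optimal arbitrage has a different rate.

\begin{restatable}{theorem}{thmRegret}\label{thm:regret}
\emph{(a)} For $T\ge N$, a polynomial-time arbitrageur has regret $\widetilde O(VN^{1/3}T^{2/3})$ in every market satisfying Assumption~\ref{ass:dr}.

\emph{(b)} For large $N$ and $N\le T\le N^4$, every arbitrageur has regret $\Omega(VN^{1/3}T^{2/3})$ in some memoryless market.
\end{restatable}

\paragraph{Profitable deployment hides complementarity.}
In the markets of part (b), it is best to try a pool of specialists and then a generalist. All specialists have the same standalone performance curve. The good ones lean toward queries on which the generalist is slow. But a query solved by a specialist never reaches the generalist, so ordinary operation reveals little about who is good. Learning faster requires reversing the order, paying for a query that is already solved, or overspending on a few specialists. The proof shows that each of these loses money in proportion to the information it yields.

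\section{Further related work}

\textbf{Solver schedules and Pandora's box.}
\citet{streeter} learn interleavings of heuristics from training instances, with a greedy approximation algorithm and bounds on the number of instances. Without diminishing returns, scheduling contains min-sum set cover, whose approximation threshold is $4$ \citep{feige}. The correlated Pandora's problem of \citet{chawla} admits a $4$-approximation \citep{bansal}, and constant factors are achievable online \citep{gergatsouli}. For independent boxes, \citet{gatmiry} obtain regret $\widetilde O(\mathrm{poly}(N)\sqrt T)$, and \citet{belloni} study a contextual version for LLM cascades. We allow arbitrary correlation through the query and compete with the exact optimum, at the price of Assumption~\ref{ass:dr}.

\textbf{Calibrating test-time compute.}
Like \citet{okati}, \citet{iyengar} plans from a pilot sample by empirical Bayes, and also handles imperfect verifiers. \citet{sarkar} find the minimax cost of certifying one model's scaling curve. They use records of verifier scores to save labels, whereas we use records of solving costs to estimate $\alpha_i$. \citet{rezaei} learn mixtures of generative models with bandit algorithms, for kernel-based quality scores.

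\textbf{Online optimization.}
A general convex-bandit regret bound of order $N^{3/2}\sqrt T$ \citep[see][]{fokkema} would translate into $N^3/\eps^2$ portfolio evaluations. Several of our tools are standard. The Poisson law of records is classical \citep{shorrock}. Algorithm~\ref{alg:main} is an instance of follow-the-regularized-leader \citep{lattimore}. Entropy is combined with a logarithmic barrier by \citet{bubeck}, and \citet{fokkema} also extend a loss beyond the region they can observe. The random deadline in the proof of Theorem~\ref{thm:deploy} comes from ski rental \citep{karlin}. That costly observations lead to a $T^{2/3}$ rate is familiar from partial monitoring \citep{cesa}.

\section{Conclusion}

Under diminishing returns, the worst-case cost of finding a near-optimal arbitrage strategy is nearly linear in the number of models. This covers the budgets, the order of calls and the decision to stop. Fixed benchmarks cannot achieve this cost for allocation, and for $N\le T\le N^4$ a separate calibration phase is minimax optimal up to logarithmic factors.

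Our constants and logarithmic factors are not optimized, and we report no experiments. The learner relies on independent repeated runs and a perfect verifier. We leave open whether one run per model and query suffices for the same cost, and what the minimax regret is when $T>N^4$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Learning a chain of allocations}

\begin{lemma}\label{lem:records}
Let $\alpha$ be as in Assumption~\ref{ass:dr}, and let $\tau^{(1)},\tau^{(2)},\dots$ be independent with $\Pr[\tau^{(j)}>c]=e^{-\alpha(c)}$. Let $R(y)$ count the terms that are at most $y$ and exceed all earlier terms. Then $R(y)$ is Poisson with mean $\alpha(y)$. On $[0,b]$, the function $R$ is determined by the terms before the first one exceeding $b$. The index of that term is geometric with mean $e^{\alpha(b)}$.
\end{lemma}

\begin{proof}
Write $\tau^{(j)}=\inf\{c:\alpha(c)\ge E_j\}$ for independent standard exponentials $E_j$. Then $\tau^{(j)}\le y$ exactly when $E_j\le\alpha(y)$, and $\alpha(\tau^{(j)})=E_j$ whenever $\tau^{(j)}$ is finite. So $R(y)$ counts the record values of $(E_j)$ in $(0,\alpha(y)]$. By memorylessness, the gaps between these values are independent standard exponentials, so the values form a unit-rate Poisson process. Finally, no record in $[0,b]$ can follow a term exceeding $b$, and each term exceeds $b$ with probability $e^{-\alpha(b)}$.
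\end{proof}

Consider one round of Algorithm~\ref{alg:main} at a fixed $p\in\mathcal P$, with $\vc=\vc(p)$. For the analysis, extend the fresh runs of each model to an infinite sequence, so that $R_i$ is always defined. Let $J_i$ be the index of the first fresh run of model $i$ that fails. Put
\[
Q_i=R_i(b_i),\qquad Q=\sum_iQ_i,\qquad g_{i,m}=\one\{m\le m^\ast\}\Ext_{c_i^m}R_i.
\]
The round is discarded on the event $\mathcal B=\{Q>\Lambda\text{ or }\max_iJ_i>e^\Lambda\}$, and $\hat g=g\,\one_{\mathcal B^c}$.

\begin{lemma}\label{lem:surrogate}
Let $\vy$ be a chain with entries on the grid, and let $p^{\vy}\in\mathcal P$ be the corresponding family of point masses. Then $\E\ip g{p^{\vy}-p}\ge\Phi(\vc)-\Phi(\vy)$.
\end{lemma}

\begin{proof}
For concave $f$ and $c>0$,
\begin{equation}\label{eq:sandwich}
f(y)\le\Ext_cf(y)\le f(c)+f'_+(c)(y-c)\qquad\text{for all }y\ge0.
\end{equation}
The left inequality holds because a concave function lies below a secant outside the secant's interval. The right one holds because $f$ lies below its tangent and the secant's slope is at most $f'_+(c)$.

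Fix $x$ and write $A(\bm z)=\sum_i\alpha_i(x;z_i)$. The event $m\le m^\ast$ has probability $e^{-A(\vc^m)}$ and is independent of the fresh runs. The map $\Ext_c$ is linear, so Lemma~\ref{lem:records} gives
\[
\E[g_{i,m}\mid x]=e^{-A(\vc^m)}\Ext_{c_i^m}\alpha_i(x;\cdot).
\]
Apply the left side of \eqref{eq:sandwich} at $y_i^m$. Average the right side over $p_{i,m}$, whose mean is $c_i^m$, so that the linear term vanishes. This yields
\[
\E[\ip g{p^{\vy}-p}\mid x]\ge\frac1M\sum_me^{-A(\vc^m)}\bigl(A(\vy^m)-A(\vc^m)\bigr)
\ge\frac1M\sum_m\bigl(e^{-A(\vc^m)}-e^{-A(\vy^m)}\bigr),
\]
where the last step uses $z\ge1-e^{-z}$. Now average over $x$.
\end{proof}

\begin{lemma}\label{lem:cost}
We have $\E Q^2\le10$ and $\Pr[\mathcal B]\le3Ne^{-\Lambda/4}$. The expected cost of the round is at most $1+2e(1+\Lambda)$.
\end{lemma}

\begin{proof}
Fix $x$ and let $A^\ast=A(\vc^{m^\ast})$. For $a>0$, let $m$ be the first index with $A(\vc^m)\ge a$. If there is none, then $A^\ast<a$. Otherwise $\Pr[A^\ast\ge a]=\Pr[m^\ast\ge m]\le e^{-a}$. So $A^\ast$ is stochastically dominated by a standard exponential $E$. By concavity and $\alpha_i(x;0)=0$,
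\begin{equation}\label{eq:stretch}
\sum_i\alpha_i(x;b_i)\le(1+h)A^\ast\le2A^\ast.
\end{equation}
Given $m^\ast$, the count $Q$ is Poisson with the left side as its mean. Hence $Q$ is dominated by a Poisson variable with random mean $2E$. That variable is geometric: it is at least $k$ with probability $(2/3)^k$, and its second moment is $10$.

On $\{A^\ast\le\Lambda/4\}$, each $J_i$ has conditional mean at most $e^{\Lambda/2}$. Markov's inequality gives
\[
\Pr[\mathcal B]\le(2/3)^\Lambda+e^{-\Lambda/4}+Ne^{-\Lambda/2}\le3Ne^{-\Lambda/4}.
\]

The first runs cost at most $1$ in total. Given $m^\ast$, the expected number of fresh runs bought from each model is at most
\[
\min\bigl(e^{(1+h)A^\ast},e^\Lambda\bigr)\le e\min\bigl(e^{A^\ast},e^\Lambda\bigr),
\]
by \eqref{eq:stretch} and $h\Lambda=1$. The cost bound follows from $\E\min(e^E,e^\Lambda)=1+\Lambda$ and $\sum_ib_i\le2$.
\end{proof}

\begin{lemma}\label{lem:stability}
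Suppose $p$ has positive entries, and let $D_\Psi$ be the Bregman divergence of $\Psi$. For every $p'\in\mathcal P$,
\[
\ip{\hat g}{p'-p}-\eta^{-1}D_\Psi(p',p)\le3\eta\Lambda^2Q^2.
\]
\end{lemma}

\begin{proof}
We may assume that the round is not discarded, so $Q\le\Lambda$. The left side is $1/M$ times a sum over pairs $(i,m)$, and pairs with $m>m^\ast$ contribute at most zero. Fix a pair with $m\le m^\ast$. Put $c=c_i^m(p)$ and $z=c_i^m(p')/c$.

Let $\lambda$ be the secant slope in \eqref{eq:ext} for $f=R_i$. Then $0\le\lambda c\le\Lambda Q_i$, and $g_{i,m}(y)=\lambda y+r(y)$, where
\[
r(y)=R_i(\min(y,c'))-\lambda\min(y,c'),\qquad\|r\|_\infty\le2\Lambda Q_i.
\]
The contribution of the pair is
\[
\Bigl[\sum_yr(y)\bigl(p'_{i,m}-p_{i,m}\bigr)(y)-\frac{\KL(p'_{i,m}\|p_{i,m})}\eta\Bigr]
+\Bigl[\lambda c\,(z-1)-\frac{z-1-\ln z}\eta\Bigr].
\]
By Pinsker's inequality, the first bracket is at most $\eta\|r\|_\infty^2/2\le2\eta\Lambda^2Q_i^2$. For the second, let $w=\eta\lambda c\le\eta\Lambda^2\le1/2$. Its maximum over $z>0$ is attained at $z=1/(1-w)$, and equals
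\[
\frac{-w-\ln(1-w)}\eta\le\frac{w^2}\eta\le\eta\Lambda^2Q_i^2.
\]
Sum over the pairs and use $\sum_iQ_i^2\le Q^2$.
\end{proof}

\propChain*
\begin{proof}
We show that Algorithm~\ref{alg:main} has error at most $4\eps$. Rescaling $\eps$ then gives the statement.

\emph{A comparator on the grid.} Let $\vc_\star$ be an optimal chain. Round each entry of $(1-\eps)\vc_\star$ up to the grid, and call the result $\vy$. It is non-decreasing in $m$, and $\|\vy^m\|_1\le(1-\eps)m/M+N/G\le m/M$. So $\vy$ is a chain. Since $\Phi$ is non-increasing and convex with $\Phi(0)=1$, we have $\Phi(\vy)\le\Phi^\star+\eps$.

\emph{Regret.} Since $N/G<1/M$, the polytope $\mathcal P$ has a point with positive entries. The entropy term then forces every $p_t$ to have positive entries. Let $F_t=\Psi/\eta-\sum_{s<t}\ip{\hat g_s}{\cdot}$, with minimizer $p_t$, for $t\le n+1$. First-order optimality gives $F_t(p_{t+1})\ge F_t(p_t)+D_\Psi(p_{t+1},p_t)/\eta$. Telescope these inequalities and use $F_{n+1}(p_{n+1})\le F_{n+1}(p^{\vy})$ to get
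\[
\sum_t\ip{\hat g_t}{p^{\vy}-p_t}\le\frac{\Psi(p^{\vy})-\Psi(p_1)}\eta
+\sum_t\Bigl[\ip{\hat g_t}{p_{t+1}-p_t}-\frac{D_\Psi(p_{t+1},p_t)}\eta\Bigr].
\]
We have $|\Psi|\le N\ln G$ on $\mathcal P$. By Lemmas~\ref{lem:cost} and~\ref{lem:stability},
\begin{equation}\label{eq:ftrl}
\frac1n\sum_t\E\ip{\hat g_t}{p^{\vy}-p_t}\le\frac{2N\ln G}{\eta n}+30\eta\Lambda^2\le2\eps.
\end{equation}

\emph{Discarded rounds.} All means are at least $1/G$, so $0\le g_{i,m}\le2\Lambda GQ_i$ on the grid. By Cauchy--Schwarz and Lemma~\ref{lem:cost},
\[
\E\bigl[\one_{\mathcal B}\ip g{p^{\vy}-p}\bigr]\le2\Lambda G\sqrt{30N}\,e^{-\Lambda/8}\le1100\,G^{-11}\ln G\le1/G\le\eps.
\]
With Lemma~\ref{lem:surrogate}, this gives $\E\ip{\hat g_t}{p^{\vy}-p_t}\ge\E\,\Phi(\vc(p_t))-\Phi(\vy)-\eps$. Substitute into \eqref{eq:ftrl}. The average of the chains $\vc(p_t)$ is a chain, and convexity gives $\E\,\Phi(\hat\vc)\le\Phi^\star+4\eps$.

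\emph{Resources.} There are $n=O(N\eps^{-2}\ln^3G)$ rounds, each of expected cost $O(\ln G)$ and with polynomially many runs. Each $p_t$ minimizes a strongly convex function over an explicit polytope with $NMG$ variables. A point of $\mathcal P$ within $\ell_1$ distance $\xi$ of $p_t$ can therefore be computed in time polynomial in $G$ and $1/\xi$. Suppose the round is run at that point. Lemmas~\ref{lem:surrogate} and~\ref{lem:cost} apply there unchanged. Its value of $\ip{\hat g_t}{\cdot}$ differs from that of $p_t$ by at most $2\Lambda^2G\xi$, and the bound on $\lambda c$ in Lemma~\ref{lem:stability} grows by a factor of at most $1+G\xi$. An inverse polynomial $\xi$ thus affects only constants.
\end{proof}

\subsection{Learning a deployment strategy}

\thmDeploy*
\begin{proof}
Rescale so that $V=1$, and let $1/\eps$ be an integer. Put $L^\star=1-P^\star\le1$. Add a simulated model $0$ with $\alpha_0(x;c)=c$. The enlarged market satisfies Assumption~\ref{ass:dr}, with failure rate $\tilde S(c_0,\vc)=e^{-c_0}S(\vc)$. Let $H=\lceil\ln(1/\eps)\rceil$. Apply Proposition~\ref{prop:chain} to the enlarged market with $B=H$, $M=H/\eps$ and accuracy $\eps/H$. This has the stated cost.

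We first show that $H\Phi^\star\le L^\star$. Take any deterministic strategy, and continue its path after $\bar t$ by spending only on model $0$. Along the resulting path, $\int_0^\infty\tilde S\dd t\le L$. Its positions at times $\eps,2\eps,\dots,H$ form a chain. Since $\tilde S$ does not increase along the path, this chain has $H\Phi\le L$.

Next, turn the learned chain $\hat\vc$ into a path of unit speed. Visit its points in order, raising one coordinate at a time, and afterwards raise coordinate $0$. At time $m\eps$ the path dominates $\hat\vc^m$. Let $I(s)=\int_0^s\tilde S\dd t$ along this path. Then $I(H)\le\eps+H\Phi(\hat\vc)$, so $\E\,I(H)\le L^\star+2\eps$.

The output strategy follows the real coordinates of the path. It gives up when the simulated model succeeds, or at a deadline $s$. Its expected real spending is $\int_0^s\tilde S\,(1-\dot c_0)\dd t$. It gives up with probability $\int_0^s\tilde S\,\dot c_0\dd t+I'(s)$. Its loss is therefore $I(s)+I'(s)$. Draw $s$ with density $e^s/(e^H-1)$ on $[0,H]$. The expected loss is
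\[
\frac1{e^H-1}\int_0^H\bigl(e^sI(s)\bigr)'\dd s=\frac{I(H)}{1-e^{-H}}\le(1+2\eps)I(H).
\]
Averaging over the learner gives $L^\star+O(\eps)$. Rescale $\eps$.
\end{proof}

\subsection{Lower bounds on calibration}

Throughout this subsection $C=V=1$. Where divisibility of $N$ matters, we pad the market with models that never succeed.

\thmLower*
\begin{proof}
Let $\beta=10\eps\le1$. In market $0$ every model has $\alpha(x;c)=c$. Market $i$ differs only in that model $i$ has slope $1+\beta$.

We associate with the output a vector $\bm w\ge0$ with $\|\bm w\|_1\le1$. For an allocation, let $\bm w=\vc$. Its suboptimality in market $i$ is at least $e^{-1-\beta w_i}-e^{-1-\beta}\ge e^{-2}\beta(1-w_i)$. For a strategy, let $w_i$ be its expected spending on model $i$ in market $0$. These entries sum to its solve rate there, which is at most $1$. In market $i$, its profit is $\beta$ times its expected spending on model $i$, and hence at most $\beta w_i$. Running model $i$ until success earns $\beta/(1+\beta)\ge\beta/2$. In both cases accuracy $\eps$ forces $\E_iw_i\ge1/4$.

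At least $N/2$ indices satisfy $\E_0w_i\le1/8$. For each, the transcripts in markets $0$ and $i$ have total variation distance at least $1/8$, and so divergence at least $1/32$. The divergence from market $0$ to market $i$ equals $\beta-\ln(1+\beta)\le\beta^2/2$ times the expected calibration spending on model $i$ in market $0$. Summing over these indices, the cost in market $0$ is at least $N/(32\beta^2)$.
\end{proof}

\thmFixed*
\begin{proof}
Let $B$ be the expected sum of the caps in the design. This is the calibration cost in the market where no model succeeds. Let $N=2n$, and suppose $B\le n^2/2000$.

Queries have a uniform type $j\in[n]$. Specialist $j$ has slope $n$ on type $j$ and slope $0$ elsewhere. The other $n$ models are generalists. Choose a generalist $i^\ast$ and a set $F\subseteq[n]$ uniformly at random. Model $i^\ast$ has slope $100$ on types outside $F$. All other generalist slopes are $0$.

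Give $0.1$ to $i^\ast$ and divide $0.9$ equally among the specialists in $F$. With $f=|F|/n$, this fails with probability at most $e^{-10}+fe^{-0.9/f}$. For large $n$, the expectation of this bound is below $0.09$.

Now reveal $i^\ast$ and the types of all calibration queries to the learner. Let $O$ be the set of types on which $i^\ast$ succeeded. The design is independent of $i^\ast$, so $\E|O|\le100B/n\le n/20$. Failures can only favor $j\in F$, so each $j\notin O$ lies in $F$ with posterior probability at least $1/2$. Let $c_j$ be the budget that the output gives specialist $j$. By Jensen's inequality, the expected failure rate is at least
\[
\E\Bigl[\frac1{2n}\sum_{j\notin O}e^{-nc_j}\Bigr]\ge\frac12\Bigl(e^{-1}-\frac1{20}\Bigr)>0.15.
\]
The average suboptimality exceeds $1/20$, a contradiction.
\end{proof}

\thmParity*
\begin{proof}
Let $N=3n$ and fix an even $d>24/\delta$. There are $2n$ cheap models, indexed by $(j,a)\in[n]\times\mathbb F_2$, of price $0.4/n$. There are $n$ expensive models of price $0.6$. Choose an expensive model $i^\ast$ and $\sigma\in\mathbb F_2^n$ uniformly.

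With probability $1/2$, a query is solved by every expensive model and no cheap one. Otherwise it draws $d$ independent uniform pairs $(j_r,a_r)$, and these are the cheap models that solve it. Model $i^\ast$ solves such a query exactly when $\sum_r(a_r+\sigma_{j_r})=0$. For each other expensive model, the query carries an independent fair bit that says whether it is solved.

Funding $i^\ast$ and all models $(j,\sigma_j)$ solves every query. Indeed, if those cheap models all fail on a query of the second kind, then each of the $d$ summands is $1$. Now take an allocation that gives $i^\ast$ less than its price. If it funds no expensive model, it fails with probability at least $1/2$. Otherwise it funds one expensive model and at most $n$ cheap ones, and fails with probability at least $2^{-d-2}$. Set $\eps=2^{-d-3}$. It suffices to show that a learner with cost at most $n^{2-\delta}$ funds $i^\ast$ with probability $o(1)$.

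Stop the learner once it has spent $n^{2-\delta/2}$. This changes its output with probability $o(1)$. Runs capped below the price reveal nothing, so it makes informative runs on at most $n^3$ queries. Reveal the kinds and pairs of these queries in advance.

Associate with a query of the second kind the vector $\sum_re_{j_r}\in\mathbb F_2^n$. A given set of $t$ such vectors sums to zero only if its $td$ indices can be matched in equal pairs, which has probability at most $(td/n)^{td/2}$. Let $s=\lfloor n^{1-\delta/4}\rfloor$. The probability that some set of at most $s$ vectors is dependent is at most
\[
\sum_{t=1}^s\bigl(n^3(sd/n)^{d/2}\bigr)^t=o(1).
\]
Outside this event, the answers of $i^\ast$ on its first $s$ distinct queries of the second kind are independent fair bits, even if those queries are chosen adaptively.

Until $i^\ast$ is run on more than $s$ queries, we can therefore couple the transcript with an experiment in which $i^\ast$ behaves like the other expensive models. In that experiment the transcript is independent of $i^\ast$. Only $O(n^{2-\delta/2}/s)=o(n)$ expensive models are run on more than $s$ queries, and at most one is funded. So $i^\ast$ is among these models with probability $o(1)$.
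\end{proof}

\subsection{Regret}

\thmRegret*
\begin{proof}[Proof of (a)]
Run the learner of Theorem~\ref{thm:deploy} with $\eps=(N/T)^{1/3}/2$ on the arriving queries, and use its output on any that remain. Calibration takes $\widetilde O(N/\eps^2)$ queries, and each loses at most $V$ plus the money spent on it. The regret is $\widetilde O(NV/\eps^2)+\eps VT$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $V=1$ and $n=N-1$. For a small absolute constant $\kappa$, set
\[
\eps=\kappa(n/T)^{1/3},\qquad K=\eps n/100,\qquad\theta=4/K.
\]
Constants in $O(\cdot)$ do not depend on $\kappa$. In a memoryless market, the expected regret on each query is non-negative. By keeping only the first $\Omega(T)$ queries, we may therefore assume $T\le(\kappa/1600)^3n^4$. Then $K\ge16$ and $\theta\le1/4$.

\medskip\noindent\emph{The markets.}
Draw $\sigma\in\{\pm1\}^n$ uniformly. A query has a uniform type $v\in\{0,+1,-1\}$. The generalist has slope $\beta_v$, where $\beta_0=\beta_{+1}=1$ and $\beta_{-1}=2$. On type $0$, all $n$ specialists have slope $0$. On type $v=\pm1$, specialist $i$ has slope $K$ with probability $\theta(1+\eps\sigma_iv)$ and slope $0$ otherwise, independently over $i$. These draws are part of the query, so the market is memoryless. We bound the regret $\Reg$ averaged over $\sigma$. We may assume that the arbitrageur is deterministic and has finite expected spending.

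On one query, let $b$ be the spending on the generalist and $c_i$ the spending on specialist $i$. Define
\[
t_i=1-e^{-Kc_i},\qquad a_i=-\ln(1-\theta t_i),\qquad z_i=e^{a_i}-1,
\]
and let $c$, $a$, $z$ be the sums of $c_i$, $a_i$, $z_i$. We have $a_i\le z_i\le1/3$ and $\mathrm dz_i\le2\dd a_i$. Also $3Ka_i/16\le t_i\le Ka_i/4$, and
\begin{equation}\label{eq:waste}
\mathrm dc_i-\frac{\mathrm da_i}4=\frac{(1-\theta)t_i}{4(1-t_i)}\dd a_i\ \ge\ \frac{K}{30}\,a_i\dd a_i.
\end{equation}
When $t_i\le1/2$, the same quantity is at most $Ka_i\dd a_i/8$.

Let $s_v$ be the probability that all specialists fail on type $v$. Then $s_0=1$, and for $v=\pm1$,
\begin{equation}\label{eq:expand}
s_v=e^{-a}\prod_i(1-\eps\sigma_ivz_i)=e^{-a}-\eps v\,e^{-a}\sum_i\sigma_iz_i+\rho_v.
\end{equation}
The terms of degree at least two in the product total at most $\eps^2z^2e^{\eps z}$ in absolute value. Their derivative in any $z_i$ is at most $\eps^2ze^{\eps z}$ in absolute value. Since $z\le2a$ and $\eps$ is small,
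\[
|\rho_v|=O(\eps^2)e^{-a/2},\qquad|\mathrm d\rho_v|=O(\eps^2)e^{-a/2}\dd a.
\]

\medskip\noindent\emph{Step 1: the profit on one query.}
Fix the history of earlier queries. Until the first success, the arbitrageur follows a fixed path $(b,c_1,\dots,c_n)$. All integrals below are along this path. Let $Z$ be its expected spending after the first success.

On type $v$, the path succeeds with probability $\int e^{-\beta_vb}(\beta_vs_v\dd b-\mathrm ds_v)\le1$, and costs $\int e^{-\beta_vb}s_v(\mathrm db+\mathrm dc)$. Use the first expression to eliminate the $\mathrm db$ integral from the second. Since $\sum_v(1-1/\beta_v)=1/2$, the expected profit $P$ satisfies
\begin{equation}\label{eq:profit}
3P\le\frac12+\sum_v\int e^{-\beta_vb}\Bigl(-\frac{\mathrm ds_v}{\beta_v}-s_v\dd c\Bigr)-3Z,
\end{equation}
with equality if the query is always solved. Define
\[
\gamma=\frac12+\int_0^{\ln4}\Bigl(e^{-u}-\frac14\Bigr)\mathrm du,\qquad
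X=\int e^{-a-b}(1-e^{-b})\dd a,\qquad W=\sum_i\int e^{-b}a_i\dd a_i.
\]
In \eqref{eq:profit}, apply \eqref{eq:waste} on type $0$. On types $\pm1$, apply $\mathrm dc\ge\mathrm da/4$ and then \eqref{eq:expand}. Apart from $\frac12-KW/30-3Z$, the terms free of $\eps$ sum to
\[
\int\Bigl(-\tfrac14e^{-b}+\tfrac34e^{-a-b}+\tfrac14e^{-a-2b}\Bigr)\mathrm da
=\int e^{-b}\Bigl(e^{-a}-\tfrac14\Bigr)\mathrm da-\frac X4\le\gamma-\frac12-\frac X4.
\]
Therefore
\begin{equation}\label{eq:master}
3P\le\gamma-\frac X4-\frac{KW}{30}-3Z+\eps\sum_i\sigma_i\ell_i+O(\eps^2),
\end{equation}
where
\[
\ell_i=\sum_{v=\pm1}v\int e^{-\beta_vb}\Bigl(\frac{\mathrm d(e^{-a}z_i)}{\beta_v}+\frac{e^{-a}z_i}4\dd a\Bigr).
\]
The quantities $X$, $W$ and $\ell_i$ depend only on the path.

Since $b$ is non-decreasing, Fubini's theorem gives $\int e^{-a-b}z_i\dd a\le\int e^{-a-b}\dd z_i$. Hence $|\ell_i|=O(\int e^{-a-b}\dd a_i)$. Moreover $(\int e^{-b}\dd a_i)^2\le2\int e^{-b}a_i\dd a_i$, because the running value of the integral on the left never exceeds $a_i$. It follows that
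\begin{equation}\label{eq:ell}
\|\ell\|_1=O(1),\qquad\|\ell\|_2^2=O(W).
\end{equation}

\medskip\noindent\emph{Step 2: the optimal profit.}
Take any set of at least $n/4$ specialists. Spend equally on them until $a=\ln4$, and then run the generalist until it succeeds. This is feasible, since it needs only $t_i\le K\ln4/n\le1/2$. By the bound following \eqref{eq:waste}, the final value of $c-a/4$ is at most $K\sum_ia_i^2/16\le K/(2n)$. On this path $X=Z=0$, equality holds in \eqref{eq:profit}, and $\ell_i$ is one eighth of the final $z_i$. So
\[
3P^\star\ge\gamma+\frac\eps8\sum_i\sigma_iz_i-\frac{3K}{2n}-O(\eps^2).
\]
Using all specialists gives $3P^\star\ge\gamma-O(\eps)$ for every $\sigma$. With probability $1-o(1)$, at least $n/4$ signs are positive. Using those specialists gives $3P^\star\ge\gamma+\eps/7$, since $z/8\ge(\ln4)/8>1/6$. For large $n$, then,
\begin{equation}\label{eq:opt}
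3\,\E_\sigma P^\star\ge\gamma+\eps/8.
\end{equation}
Combining the bound for every $\sigma$ with \eqref{eq:master} and \eqref{eq:ell}, we also obtain
\begin{equation}\label{eq:explore}
X+W+Z=O(P^\star-P+\eps).
\end{equation}

\medskip\noindent\emph{Step 3: the information from one query.}
Let $\KL_i$ be the divergence from the law of this query's transcript under $\sigma$ to its law with $\sigma_i$ flipped. We claim that
\begin{equation}\label{eq:info}
\sum_i\KL_i=O(\eps^2)\,(X+W+Z+\eps).
\end{equation}
Let bars denote values at the time the query is closed. Let $k$ be the number of generalist successes, and $J$ the set of specialists that succeeded. Up to a factor independent of $\sigma$ and of $v=\pm1$, the likelihood under type $v$ is
\[
\beta_v^ke^{-\beta_v\bar b}\prod_{i\in J}(1+\eps\sigma_iv)\prod_{i\notin J}(1-\eps\sigma_iv\bar z_i).
\]
The likelihood under type $0$ does not depend on $\sigma$, and vanishes if $J\ne\emptyset$.

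Let $L_i$ be the likelihood ratio for flipping $\sigma_i$. If $i\notin J$, then $|L_i-1|=O(\eps\bar z_i)$. If $i\in J$, let $\omega_v$ be the product of the other factors, and put $\mu=\tanh(\frac12\ln(\omega_{+1}/\omega_{-1}))$. Then
\[
L_i=\frac{1-\eps\sigma_i\mu}{1+\eps\sigma_i\mu},\qquad|\mu|=O(\Delta),\qquad
\Delta:=\min\bigl\{1,\ \bar b+k+\eps(|J|+\bar z)\bigr\}.
\]
Since $L_i\ge1/2$, we have $\KL_i=\E[L_i-1-\ln L_i]\le\E(L_i-1)^2$. Hence
\[
\sum_i\KL_i=O(\eps^2)\ \E\Bigl[\sum_i\bar a_i^2+|J|\Delta\Bigr].
\]

Consider the first term. A point of the path is reached with probability at most $e^{-b}$. So the expected growth of $\sum_ia_i^2$ before the first success is at most $2W$. Afterwards it grows by $O(1)$ per dollar. Thus $\E\sum_i\bar a_i^2=O(W+Z)$.

For the second term, let $\mathcal F$ be the event that the first success comes from a specialist. Then $|J|\Delta\le(|J|-\one_{\mathcal F})+\one_{\mathcal F}\Delta$. Given the type and the observations so far, a specialist that has not yet succeeded does so at rate at most $K\theta(1+\eps)\le8$ per dollar. The generalist succeeds at rate at most $2$. Hence $\E[|J|-\one_{\mathcal F}]\le8Z$, and the growth of $b$, $k$, $|J|$ and $z$ after the first success contributes $O(Z)$ to $\E[\one_{\mathcal F}\Delta]$.

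It remains to bound the contribution of their values at the first success. By \eqref{eq:expand}, the event $\mathcal F$ occurs along the path with density at most $e^{-b}(e^{-a}+O(\eps)e^{-a/2})\dd a$. The contribution is therefore at most
\[
\int e^{-b}\bigl(e^{-a}+O(\eps)e^{-a/2}\bigr)\bigl(\min(1,b)+\eps(1+2a)\bigr)\dd a=O(X+\eps),
\]
where we used $\min(1,b)\le2(1-e^{-b})$. This proves \eqref{eq:info}.

\medskip\noindent\emph{Step 4: summing over queries.}
If $\Reg\ge\eps T$ we are done, so suppose not. Let $\mathbb P_\sigma$ be the law of the whole transcript, and let $\sigma^i$ be $\sigma$ with sign $i$ flipped. The chain rule, \eqref{eq:explore} and \eqref{eq:info} give
\[
\E_\sigma\sum_i\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^i})=O(\eps^2)(\Reg+\eps T)=O(\kappa^3n).
\]
Let $\bm m$ be the posterior mean of $\sigma$ before a given query. Conditioning also on the whole transcript and on the other signs can only increase $\E m_i^2$. If $f$ and $f'$ are the transcript densities for the two values of $\sigma_i$, the second moment after this conditioning is
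\[
\frac12\int\frac{(f-f')^2}{f+f'}\le\int\bigl(\sqrt f-\sqrt{f'}\bigr)^2\le\min\{\KL(f\|f'),\KL(f'\|f)\}.
\]
Thus $\E\|\bm m\|_2^2=O(\kappa^3n)$.

The path for the query is determined by the history. Average \eqref{eq:master} over the posterior, apply \eqref{eq:ell} and Cauchy--Schwarz, and maximize over $W$:
\[
3\,\E P\le\gamma+\E\Bigl[O(\eps)\|\bm m\|_2\sqrt W-\frac{KW}{30}\Bigr]+O(\eps^2)
\le\gamma+O\Bigl(\frac{\eps^2\,\E\|\bm m\|_2^2}K\Bigr)+O(\eps^2).
\]
Since $K=\eps n/100$ and $\eps\le\kappa$, the right side is at most $\gamma+O(\kappa\eps)$. For small $\kappa$ this is at most $\gamma+\eps/16$. By \eqref{eq:opt}, every query contributes at least $\eps/48$ to the regret. Hence $\Reg\ge\eps T/48=\Omega(N^{1/3}T^{2/3})$.
\end{proof}

\end{document}
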